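# Mehrotra's Predictor-Corrector Method with Recentering and a Common Step Length Is Polynomial from Mehrotra's Initial Point

Claude

*Autonomous unpublished manuscript*

## Abstract

Practical interior-point methods for linear programming (LP) commonly use two heuristics due to Mehrotra: a least-squares initial point and a second-order corrector. The usual complexity theory of infeasible methods instead requires an initial point that dominates a solution, and Mehrotra's point can be exponentially too small. We show that the corrector makes up for this.

We consider Mehrotra's iteration with a common primal and dual step length, and we insert pure centering steps whenever the iterate is outside a fixed wide neighborhood. On every strictly feasible LP with $n$ variables, this method reduces the residuals and the duality measure by a factor $\varepsilon$ in $O(n^{5/2}\log(n\rho/\varepsilon))$ Mehrotra steps and polynomially many centering steps. Here $\rho$ bounds the ratios between Mehrotra's point and a strictly feasible point. The result extends to every solvable LP if the residuals are frozen once they meet the tolerance. Two examples show that the same method can take exponentially many steps if the second-order term is removed or the initial point is replaced.

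# Chapter 1. Introduction

Since the work of Karmarkar [4], interior-point methods (IPMs) have offered both polynomial complexity and fast computation. The two properties, however, are usually established for different algorithms. Most codes follow Mehrotra's Predictor-Corrector (MPC) method [8], in the form given in [7] and [15]. They start from a shifted least-squares solution, add a second-order corrector to the affine-scaling direction, and move a fixed fraction of the way to the boundary.

Nicholls [11] studies column generation in an affine-scaling method and in the MPC method, and starts both from Mehrotra's point. That thesis shows that the initial dual residual is a multiple of the all-ones vector, and it lists the choice of initial point as a topic for further study. Its side-by-side treatment of the two methods suggests the following question.

> *Mehrotra's initial point may be far smaller than every feasible point. Does Mehrotra's corrector recover from such a start in polynomially many steps, even when the method without it cannot?*

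In this paper, we answer yes for a version of the method, called *cenMPC*, that uses a common step length and recenters badly centered iterates. It has no line search, no restart, and no estimate of the size of a solution.

Many papers address the complexity of infeasible IPMs. Kojima et al. [5] prove global convergence. Zhang [19], Mizuno [9], and Potra [12] prove polynomial bounds under conditions on the initial point, typically that it dominates an optimal solution. Zhang and Zhang [20] extend this theory to two Mehrotra-type methods. Yang [16] allows more general initial points in an arc-search method, but treats their distance from a feasible point as a constant. For feasible starts, Salahi et al. [13] prove polynomial bounds for safeguarded MPC methods, while Cartis [2] shows that an unguarded corrector can prevent convergence in a related method.

A large initial point can be avoided by changing the problem or the algorithm, as in Ye et al. [18] and Freund [3]. The homogeneous embedding of [18] has a better dependence on $n$ than our bound. To our knowledge, however, Theorem 3.1 gives the first polynomial bound for a Mehrotra-type method applied to the original LP from Mehrotra's own initial point. The bound depends only logarithmically on the factor by which that point is too small. The idea of aiming at a larger duality measure when the predictor is long already appears in [8], as a heuristic adjustment of the centering parameter. We show that the second-order term has this effect by itself.

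Chapter 2 gives the notation and the property of Mehrotra's point that we need. Chapter 3 presents *cenMPC* and the main result. Chapter 4 contains two supporting examples, and Chapter 5 discusses what remains open.

# Chapter 2. Background

## 2.1 The Primal-Dual LP

Consider the pair

$$\min\{c^Tx: Ax=b,\ x\ge0\},\qquad \max\{b^Ty: A^Ty+s=c,\ s\ge0\},$$

where $A\in\mathbb R^{m\times n}$. We call the LP *strictly feasible* if the pair has a feasible point with $(x,s)>0$. Products, quotients, powers, and absolute values of vectors are componentwise. The all-ones vector is $e$, and $\|\cdot\|$ is the Euclidean norm. All arithmetic is exact.

For $z=(x,y,s)$ with $(x,s)>0$, define

$$r_p=Ax-b,\qquad r_d=A^Ty+s-c,\qquad \mu=x^Ts/n,\qquad v=(xs/\mu)^{1/2}.$$

Thus $\|v\|^2=n$. We measure the lack of centrality by

$$\psi(z)=n\log\mu-\sum_j\log(x_js_j)\ \ge\ 0 .$$

We write $\mathcal N(\omega_1,\omega_2,\omega_3)$ for the solution $\Delta z=(\Delta x,\Delta y,\Delta s)$ of

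$$A\Delta x=\omega_1,\qquad A^T\Delta y+\Delta s=\omega_2,\qquad s\,\Delta x+x\,\Delta s=\omega_3 .$$

The *scaled components* of a direction are $d_x=v\Delta x/x$ and $d_s=v\Delta s/s$. They satisfy

$$d_x+d_s=\frac{\omega_3}{\mu v},\qquad (x+\alpha\Delta x)(s+\alpha\Delta s)=\mu\,(v+\alpha d_x)(v+\alpha d_s). \tag{2.1}$$

If $\Delta x\in\ker A$ and $\Delta s\in\operatorname{range}A^T$, then $d_x^Td_s=0$.

## 2.2 Initial Point

Mehrotra's point (see [8] and [11, Section 2.2.2]) is built from

$$\hat x=A^T(AA^T)^{-1}b,\qquad \hat y=(AA^T)^{-1}Ac,\qquad \hat s=c-A^T\hat y .$$

Let $\delta_x=\max(-1.5\min_j\hat x_j,0)$ and $\delta_s=\max(-1.5\min_j\hat s_j,0)$. Put $\bar x=\hat x+\delta_xe$ and $\bar s=\hat s+\delta_se$, and define

$$\tilde\delta_x=\delta_x+\frac{\bar x^T\bar s}{2e^T\bar s},\qquad \tilde\delta_s=\delta_s+\frac{\bar x^T\bar s}{2e^T\bar x},\qquad z^0=(\hat x+\tilde\delta_xe,\ \hat y,\ \hat s+\tilde\delta_se).$$

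Whenever we use this point we assume $\bar x^T\bar s>0$, so that it is defined and $(x^0,s^0)>0$. This fails only if $b=0$, if $c\in\operatorname{range}A^T$, or if $(\hat x,\hat y,\hat s)$ is already optimal.

We say that an initial point *covers its residuals* if there is a vector $u$ with

$$r_p^0=Au,\qquad |u|\le3x^0,\qquad |r_d^0|\le3s^0. \tag{2.2}$$

This condition does not refer to any solution of the LP.

**Lemma 2.1:** *Mehrotra's point covers its residuals.*

*Proof.* We have $r_p^0=A(\tilde\delta_xe)$ and, as in [11, Lemma 3.1], $r_d^0=\tilde\delta_se$. Since $\hat x_j\ge-\frac23\delta_x\ge-\frac23\tilde\delta_x$, it follows that $x_j^0\ge\tilde\delta_x/3$. The same argument applies to $s^0$. ∎

The initial point of Potra's method, as stated in [11, Appendix B], also satisfies (2.2). It is $(\nu_xe,0,\nu_se)$ with $\nu_x\ge\|\hat x\|_\infty$ and $\nu_s\ge\|c\|_\infty$, and one takes $u=x^0-\hat x$.

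## 2.3 Summary

Mehrotra's point need not dominate a solution, but it does dominate its own residuals. Our analysis uses no other feature of its construction.

# Chapter 3. A Recentered Mehrotra Predictor-Corrector (*cenMPC*) Algorithm

## 3.1 Overview

At a feasible iterate, the predictor satisfies $(\Delta x^a)^T\Delta s^a=0$, so the second-order term has no effect on $\mu$. At an infeasible iterate, a long predictor makes this inner product large and negative. We will show that the second-order term then forces $\mu$ to increase.

Condition (2.2) ensures that the predictor can be long only while $\mu$ is below a fixed threshold. The method therefore alternates between reducing the residuals and raising $\mu$ toward that threshold. Once the residuals are small, $\mu$ decreases geometrically.

## 3.2 The *cenMPC* Algorithm

**Input:** $z^0$ with $(x^0,s^0)>0$, $\ 0<\tau<1$, $\ 0<\gamma\le\frac12$, tolerance $0<\varepsilon\le\frac12$.

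**Initialize:** $z=z^0$, $\ \theta=1$, $\ \mu_0=(x^0)^Ts^0/n$.

**Main Algorithm:**

**while** $\theta>\varepsilon$ or $\mu>\varepsilon\mu_0$

- **if** $\min_jx_js_j<\gamma\mu$, take a *centering step*:
$$z^+=z+\frac{\min_jv_j}{4\|v^{-1}-v\|}\ \mathcal N(0,0,\mu e-xs),\qquad\theta^+=\theta .$$

- **else** take a *Mehrotra step*:

  1. *Compute the affine-scaling direction:* $\Delta z^a=\mathcal N(-r_p,-r_d,-xs)$.
  2. *Compute the affine step:* $\alpha_a$ is the largest number in $[0,1]$ with $(x,s)+\alpha_a(\Delta x^a,\Delta s^a)\ge0$.
  3. *Compute the centering parameter:* $\sigma=\big[(x+\alpha_a\Delta x^a)^T(s+\alpha_a\Delta s^a)/(n\mu)\big]^3$.
  4. *Compute the predictor-corrector direction:* $\Delta z=\Delta z^a+\Delta z^{cc}$, where $\Delta z^{cc}=\mathcal N(0,0,\sigma\mu e-\Delta x^a\Delta s^a)$.
  5. *Compute the step:* $\alpha=\tau\hat\alpha$, where $\hat\alpha$ is the largest number in $[0,1]$ with $(x,s)+\hat\alpha(\Delta x,\Delta s)\ge0$.
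  6. *Update:* $z^+=z+\alpha\Delta z$, $\ \theta^+=(1-\alpha)\theta$.

**end(while)**

Every iterate satisfies $(r_p,r_d)=\theta(r_p^0,r_d^0)$. We also consider a *frozen variant*, which stops reducing the residuals once $\theta\le\varepsilon$. From then on it uses $\Delta z^a=\mathcal N(0,0,-xs)$ and $\theta^+=\theta$.

| | General MPC algorithm [11, Section 4.2] | *cenMPC* |
|---|---|---|
| Step lengths | Separate for primal and dual | Common |
| Badly centered iterate | No special action | Centering step |
| Stopping test | Relative duality gap | Residuals and $\mu$ |

*Table 3.1: Differences between the general MPC algorithm and cenMPC.*

## 3.3 Convergence Analysis of *cenMPC*

The assumptions below involve a number $\rho\ge1$, which the algorithm does not know.

**Assumptions:**

- **(A1)** $A$ has full row rank and $n\ge2$.
- **(A2)** $z^0$ covers its residuals.
- **(A3)** There is a feasible point $(x^f,y^f,s^f)$ with $x^f\le\rho x^0$ and $s^f\le\rho s^0$.
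- **(A4)** The point in (A3) also satisfies $x^f\ge x^0/\rho$ and $s^f\ge s^0/\rho$.

Assumption (A1) is in force throughout. For large enough $\rho$, (A3) holds for every solvable LP, and (A4) holds for every strictly feasible LP.

The first lemma is a standard potential-reduction estimate in the manner of Kojima et al. [6]. It shows in particular that centering steps cannot raise $\mu$.

**Lemma 3.1:** *Along a centering step, $(x,s)$ stays positive, and $\mu$, $r_p$, $r_d$ are constant. Moreover, $\psi(z^+)\le\psi(z)-\frac1{16}$.*

*Proof.* Let $w=v^{-1}-v$, $\ v_{\min}=\min_jv_j$, and $\alpha=v_{\min}/(4\|w\|)$. The scaled components are orthogonal and sum to $w$. Since $v^Tw=0$, (2.1) shows that $\mu$ is constant.

The entries of $\alpha d_x/v$ and $\alpha d_s/v$ have squares summing to at most $\frac1{16}$. This gives positivity. Using $\log(1+t)\ge t-t^2$ for $|t|\le\frac14$, and $\sum_jw_j/v_j=\|w\|^2$, we obtain

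$$\psi(z)-\psi(z^+)\ge\alpha\|w\|^2-\tfrac1{16}=\tfrac14v_{\min}\|w\|-\tfrac1{16}.$$

Finally, $v_{\min}\|w\|\ge1-v_{\min}^2>1-\gamma\ge\frac12$. ∎

The remaining lemmas concern one Mehrotra step, so $v\ge\sqrt\gamma\,e$. Let $(p_x,p_s)$ and $(q_x,q_s)$ be the scaled components of $\Delta z^a$ and $\Delta z^{cc}$. Since $p_x+p_s=-v$, there is a vector $g$ with

$$p_x=g-v/2,\qquad p_s=-g-v/2 .$$

The vectors $q_x$ and $q_s$ are orthogonal, and their sum is

$$r=(\sigma e+g^2-v^2/4)/v .$$

Define

$$H=\|g\|^2+n,\qquad E=-p_x^Tp_s=\|g\|^2-n/4,\qquad W=p_x^Tq_s+q_x^Tp_s .$$

The number $H$ measures the squared length of the predictor.

**Lemma 3.2:** *Every Mehrotra step satisfies $(x^+,s^+)\ge(1-\tau)(x,s)$, together with*

$$0\le\sigma\le1-\tfrac12\sqrt{\frac{\gamma}{2H}},\qquad \|r\|\le\frac H{\sqrt\gamma},\qquad \alpha\ge\frac{\tau\gamma}{2H}, \tag{3.1}$$

$$\frac{\mu^+}\mu=1-\alpha(1-\sigma)+\frac{\alpha(1-\alpha)E}n+\frac{\alpha^2W}n,\qquad |W|\le\sqrt{2/\gamma}\;H^{3/2}, \tag{3.2}$$

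$$(1-\tau)\Big(1+\frac{\alpha E}n\Big)\le\frac{\mu^+}\mu\le\Big(1+\frac H{\sqrt\gamma}\Big)^2. \tag{3.3}$$

*Proof.* The first claim follows from $x^+=(1-\tau)x+\tau(x+\hat\alpha\Delta x)$ and the same identity for $s^+$.

We have $\|p_x\|^2+\|p_s\|^2=2\|g\|^2+n/2\le2H$, so $\alpha_a\ge\sqrt{\gamma/(2H)}$. By the arithmetic-geometric mean inequality,

$$0\le(v+\alpha_ap_x)(v+\alpha_ap_s)\le(1-\alpha_a/2)^2v^2 .$$

Hence $0\le\sigma\le(1-\alpha_a/2)^6\le1-\alpha_a/2$, which is the bound on $\sigma$. Next, since $n\ge2$,

$$\|r\|\le\frac{\sqrt n+\|g\|^2}{\sqrt\gamma}+\frac{\sqrt n}4\le\frac H{\sqrt\gamma}.$$

Let $d_x=p_x+q_x$ and $d_s=p_s+q_s$. Each has norm at most $\sqrt{2H}+\|r\|\le2H/\sqrt\gamma$. Therefore $\hat\alpha\ge\gamma/(2H)$, and (3.1) is proved.

For (3.2), sum the products in (2.1) and use

$$v^T(d_x+d_s)=-n+\sigma n+E,\qquad d_x^Td_s=-E+W .$$

The Cauchy-Schwarz inequality gives $|W|\le\sqrt{2H}\,\|r\|$.

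For (3.3), fix $j$. The numbers $P=(v+\alpha d_x)_j$ and $Q=(v+\alpha d_s)_j$ are both at least $\ell=(1-\tau)v_j$, and $P+Q=(2-\alpha)v_j+\alpha r_j$. From $(P-\ell)(Q-\ell)\ge0$ and $\alpha\le\tau$, we get

$$PQ\ge\ell(P+Q-\ell)\ge(1-\tau)(v_j^2+\alpha v_jr_j).$$

Summing over $j$ and using $v^Tr\ge E$ gives the lower bound. Summing $PQ\le(P+Q)^2/4$ gives $n\mu^+/\mu\le(\sqrt n+\|r\|)^2$, which implies the upper bound. ∎

Set

$$C_1=\frac{2^{11}}{\gamma(1-\tau)^4},\qquad c_1=\frac{\tau(1-\tau)\gamma}8 .$$

We call a Mehrotra step *inflating* if $H\ge C_1n^2$, and *ordinary* otherwise. The next lemma is the key estimate. Its conclusion holds however short the step is.

**Lemma 3.3:** *An inflating step satisfies $\mu^+\ge(1+c_1/n)\mu$.*

*Proof.* Here $E=H-5n/4\ge H/2$. There are two cases.

*Case 1:* Suppose $\alpha H\ge4n/(1-\tau)$. Then (3.3) gives $\mu^+\ge2\mu$.

*Case 2:* Suppose $\alpha H<4n/(1-\tau)$. Since $n\le\sqrt{H/C_1}$,

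$$\alpha|W|\le\frac{4n}{1-\tau}\sqrt{\frac{2H}\gamma}\le\frac{4\sqrt2\,H}{(1-\tau)\sqrt{\gamma C_1}}=\frac{(1-\tau)H}8 .$$

Also $n\le H/C_1\le(1-\tau)H/8$. By (3.2) and then (3.1),

$$\frac{\mu^+}\mu-1\ge\frac\alpha n\Big(-n+\frac{(1-\tau)H}2-\alpha|W|\Big)\ge\frac{(1-\tau)\alpha H}{4n}\ge\frac{c_1}n. \qquad ∎$$

An ordinary step can change $\mu$ in either direction, but only in proportion to its progress on the residuals.

**Lemma 3.4:** *There is a constant $C_2=C_2(\tau,\gamma)$ such that every ordinary step satisfies*

$$\alpha\ge\frac{\tau\gamma}{2C_1n^2},\qquad |\log(\mu^+/\mu)|\le C_2\,n\alpha .$$

*Proof.* The first bound follows from (3.1). Put $t=n\alpha$ and $C=\sqrt{2/\gamma}\,C_1^{3/2}$, so that $C\ge1+C_1$. Since $|E|\le H<C_1n^2$, (3.2) gives

$$|\mu^+/\mu-1|\le C(t+t^2).$$

Thus $\log(\mu^+/\mu)\le2\log(1+Ct)\le2Ct$.

If $t\le1/(4C)$, then $|\mu^+/\mu-1|\le2Ct\le\frac12$, so $\log(\mu^+/\mu)\ge-4Ct$. If $t>1/(4C)$, we use $\mu^+\ge(1-\tau)^2\mu$ to get $\log(\mu^+/\mu)\ge-8Ct\log\frac1{1-\tau}$. Hence $C_2=8C(1+\log\frac1{1-\tau})$ suffices. ∎

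So far we have not used the initial point. Under (A2), define the scaled residuals

$$\xi=\theta vu/x,\qquad \zeta=\theta v\,r_d^0/s,\qquad \eta=\|\xi\|+\|\zeta\| .$$

For a step with frozen residuals, put $\xi=\zeta=0$. In either case, $p_x+\xi$ is the scaled form of a vector in $\ker A$, and $p_s+\zeta$ is the scaled form of a vector in $\operatorname{range}A^T$. Therefore

$$(p_x+\xi)^T(p_s+\zeta)=(p_x+\xi)^Tq_s=q_x^T(p_s+\zeta)=0. \tag{3.4}$$

Let $M=\rho^2\mu_0$. The next proof adapts the usual auxiliary-point argument for infeasible methods [5], [15], [19].

**Lemma 3.5:** *Suppose (A2) and (A3) hold. Then*

$$\|g\|\le\frac{\sqrt n}2+\eta,\qquad \eta\le\frac{3n}{\sqrt\gamma}\Big(1+\frac M\mu\Big),\qquad H\le\frac{14n^2}\gamma\Big(1+\frac M\mu\Big)^2. \tag{3.5}$$

*In particular, every inflating step starts with $\mu<M$. If (A4) also holds, then*

$$\eta\le\theta\rho\,\frac{3n}{\sqrt\gamma}\Big(1+\frac M\mu\Big). \tag{3.6}$$

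*Proof.* The sum and the difference of orthogonal vectors have equal norms. So (3.4) gives $\|2g+\xi-\zeta\|=\|\xi+\zeta-v\|$, and the bound on $\|g\|$ follows.

Since $v/x=s/(\mu v)$ and $v/s=x/(\mu v)$, condition (2.2) gives

$$\eta\le\frac{3\theta}{\mu\sqrt\gamma}\big((x^0)^Ts+(s^0)^Tx\big). \tag{3.7}$$

Let $\tilde x=\theta x^0+(1-\theta)x^f$ and $\tilde s=\theta s^0+(1-\theta)s^f$. Then $x-\tilde x\in\ker A$ and $s-\tilde s\in\operatorname{range}A^T$. These two vectors are orthogonal, so

$$\tilde x^Ts+\tilde s^Tx=n\mu+\tilde x^T\tilde s\le n(\mu+M).$$

We always have $\theta(x^0,s^0)\le(\tilde x,\tilde s)$. Under (A4) we also have $(x^0,s^0)\le\rho(\tilde x,\tilde s)$. Substitution in (3.7) proves both bounds on $\eta$.

It follows that $\|g\|\le3.5\,n(1+M/\mu)/\sqrt\gamma$, which gives the bound on $H$. If $\mu\ge M$, then $H\le56n^2/\gamma<C_1n^2$, and the step is ordinary. ∎

**Lemma 3.6:** *Suppose (A2) and (A3) hold and $\eta\le\gamma/(32\sqrt n)$. Then*

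$$\mu^+\le\Big(1-\frac\tau{32}\Big(\frac\gamma n\Big)^{3/2}\Big)\mu .$$

*Proof.* The first bound in (3.5) gives $H\le2n$ and $E\le2\eta\sqrt n$. By (3.4), $W=-\xi^Tq_s-q_x^T\zeta$, so $|W|\le\eta\|r\|\le2n\eta/\sqrt\gamma$. By (3.1), we have $1-\sigma\ge\frac14\sqrt{\gamma/n}$ and $\alpha\ge\tau\gamma/(4n)$. Now (3.2) yields

$$\frac{\mu^+}\mu\le1-\alpha\Big(1-\sigma-\frac{4\eta}{\sqrt\gamma}\Big)\le1-\frac\alpha8\sqrt{\frac\gamma n},$$

and the result follows. ∎

We can now prove the main result.

**Theorem 3.1:** *Suppose (A1)–(A3) hold. Suppose also that either (A4) holds or the frozen variant is used. Let $\Lambda=\log(n\rho/\varepsilon)$. Then cenMPC terminates after at most*

$$O(n^{5/2}\Lambda)\ \text{ Mehrotra steps}\qquad\text{and}\qquad 16\,\psi(z^0)+O(n^{7/2}\Lambda)\ \text{ centering steps}.$$

*The implied constants depend only on $\tau$ and $\gamma$. For fixed $\tau$, they are polynomially bounded in $1/\gamma$.*

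*Proof.* It suffices to bound every finite initial part of the run. Let $\theta_1=\varepsilon$ for the frozen variant, and otherwise let

$$\theta_1=\frac{\varepsilon\gamma^{3/2}}{192\,n^{3/2}\rho^3}.$$

Phase I consists of the steps that start with $\theta>\theta_1$, and Phase II consists of the rest. Recall that centering steps change neither $\theta$ nor $\mu$.

*1. Ordinary steps in Phase I.* Each Mehrotra step in this phase multiplies $\theta$ by $1-\alpha\le\exp(-\alpha)$. The lengths of these steps therefore sum to at most

$$\Lambda_1=1+\log(1/\theta_1)=O(\Lambda).$$

By Lemma 3.4, there are $O(n^2\Lambda)$ ordinary steps in Phase I, and over these steps

$$\sum|\log(\mu^+/\mu)|\le C_2n\Lambda_1. \tag{3.8}$$

*2. Inflating steps in Phase I.* Consider $\Phi=\log\min(\mu,2M)$. It starts at $\log\mu_0$ and never exceeds $\log(2M)$. By (3.8), ordinary steps lower it by at most $C_2n\Lambda_1$ in total.

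An inflating step starts with $\mu<M$, by Lemma 3.5. It therefore raises $\Phi$ by at least $\log(1+c_1/n)$, by Lemma 3.3. The number of inflating steps is thus at most

$$\frac{\log(2\rho^2)+C_2n\Lambda_1}{\log(1+c_1/n)}=O(n^2\Lambda).$$

*3. The size of $\mu$.* Only ordinary steps can lower $\mu$, so $\mu\ge\mu_0\exp(-C_2n\Lambda_1)$ throughout Phase I. By (3.5), $\log H=O(n\Lambda)$ at every Mehrotra step of this phase.

An inflating step starts below $M$, so by (3.3) it ends with $\log(\mu^+/\mu_0)\le O(n\Lambda)$. The ordinary steps since the most recent inflating step, or since the start, add at most $C_2n\Lambda_1$. Hence

$$\log(\mu/\mu_0)\le O(n\Lambda) \tag{3.9}$$

after every step of Phase I.

*4. Phase II.* Here $\theta\le\varepsilon$, so a step is taken only if $\mu>\varepsilon\mu_0$. In the frozen variant $\eta=0$. Otherwise, (3.6) gives

$$\eta\le\frac{6n\rho^3\theta_1}{\varepsilon\sqrt\gamma}=\frac\gamma{32\sqrt n}.$$

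Lemma 3.6 therefore applies to every Mehrotra step of Phase II. By (3.9), there are $O(n^{3/2}\cdot n\Lambda)$ such steps, and (3.9) remains true. This proves the first bound.

*5. Centering steps.* By Lemma 3.2, a Mehrotra step satisfies

$$\psi(z^+)-\psi(z)\le n\log(\mu^+/\mu)+2n\log\tfrac1{1-\tau}.$$

When we sum over the Mehrotra steps, the first terms telescope to at most $O(n^2\Lambda)$, by (3.9). The second terms contribute $O(n^{7/2}\Lambda)$. Since $\psi\ge0$, Lemma 3.1 gives the second bound.

Finally, $C_1$, $C_2$, $1/c_1$, and all other constants used are polynomially bounded in $1/\gamma$. ∎

**Corollary 3.1:** *Fix $\tau$ and $\gamma$. Suppose the LP satisfies (A1), has integer data of encoding length $L$, and has an optimal solution. From Mehrotra's point, the frozen variant terminates in a number of steps polynomial in $L$ and $\log(1/\varepsilon)$. If the LP is strictly feasible, the same holds without freezing.*

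*Proof.* Lemma 2.1 gives (A2). Mehrotra's point is rational, with encoding length polynomial in $L$. A feasible system of rational linear inequalities, some of which may be strict, has a solution of polynomial encoding length [14]. Hence $\psi(z^0)$ is polynomially bounded in $L$, and $\rho$ can be chosen with $\log\rho$ polynomially bounded in $L$. ∎

## 3.4 Summary

We have shown that *cenMPC* is polynomial from Mehrotra's point. The theorem also says something about the common-step MPC method with no centering steps, since the two methods agree until the first badly centered iterate. Under (A1)–(A4), within $O(n^{5/2}\Lambda)$ steps that method either meets the tolerance or reaches a point with $\min_jx_js_j<\gamma\mu$. Thus it can be slow only by losing centrality.

# Chapter 4. Two Examples

## 4.1 Overview

The examples in this chapter show that Corollary 3.1 depends on both of Mehrotra's heuristics. The parameters $\tau$ and $\gamma$ are fixed, and implied constants may depend on them.

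## 4.2 Removing the Second-Order Term

Let *cenPD* be the algorithm obtained from *cenMPC* by using $\Delta z^{cc}=\mathcal N(0,0,\sigma\mu e)$ in step 4. Our example combines three known ideas: parametric LPs with exponentially many pieces [10], the tent-map approximation of a parabola [17], and counting the line segments needed to follow a path [1].

**Theorem 4.1:** *For every odd $n\ge9$ there is a strictly feasible LP with $n$ variables and integer data of length polynomial in $n$ that has the following property. From Mehrotra's point and with $\varepsilon\le1/18$, cenPD takes $\Omega(2^{n/2}n^{-3/4})$ steps, while cenMPC takes a number of steps polynomial in $n$ and $\log(1/\varepsilon)$.*

*Proof.* *The LP.* Write $n=2N+3$ and $R=4^N$. For $t=(t_0,\dots,t_N)$, let $h(t)=2\sum_{i=1}^N4^{-i}t_i$. Define an integer matrix $B$ of full column rank by specifying $x=e+Bt$:

$$x_{2i-1}=1+t_i-2t_{i-1},\qquad x_{2i}=1+t_i+2t_{i-1}\qquad(1\le i\le N),$$

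$$x_{n-2}=1-t_N,\qquad x_{n-1}=1+R(t_0+h(t)),\qquad x_n=1+R(t_0-h(t)).$$

Choose an integer matrix $A$ of full row rank and polynomial size with $\ker A=\operatorname{range}B$. Let $b=Ae$ and $c=(0,\dots,0,-1,-3)^T$.

A feasible point has $|t_{i-1}|\le(1+t_i)/2$ and $t_N\le1$, so $|t_i|\le1$ for all $i$. The primal feasible set is thus bounded and contains $e$. Hence the LP is strictly feasible and $b\ne0$.

*The initial point.* The vectors $\hat x$ and $\hat s$ are orthogonal projections of $e$ and $c$. Hence $\|\hat x\|\le\sqrt n$ and $\|\hat s\|\le\sqrt{10}$. The definitions give $\tilde\delta_x\le2.75\|\hat x\|_\infty$ and $\tilde\delta_s\le2.75\|\hat s\|_\infty$.

Let $x'$ be the feasible point with all $t_i=1$. Since $0\le h\le\frac23$ there,

$$e^Tx'=2R+4N+2\le3R,\qquad \hat s^Tx'=\hat s^Te+R(2h-4)\le\sqrt{10n}-\tfrac83R\le-2R .$$

So $\min_j\hat s_j\le-\frac23$ and $\delta_s\ge1$. Mehrotra's point is therefore defined, and

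$$1\le\tilde\delta_s<9,\qquad n\mu_0\le45n^{3/2}.$$

The claim for *cenMPC* now follows from Corollary 3.1.

*The duality measure of cenPD.* Join consecutive iterates by line segments, and extend $\theta$ linearly along them. In a step of *cenPD* other than a centering step, $d_x+d_s=\sigma v^{-1}-v$ with $0\le\sigma\le1$. By (2.1) and the arithmetic-geometric mean inequality, a partial step of length $\alpha$ multiplies $\mu$ by at most

$$\frac1n\Big\|\Big(1-\frac\alpha2\Big)v+\frac{\alpha\sigma}2v^{-1}\Big\|^2\le\Big(1+\frac\alpha{2\sqrt\gamma}\Big)^2\le(1-\alpha)^{-1/\sqrt\gamma}.$$

Thus $\mu\le\theta^{-1/\sqrt\gamma}\mu_0$ along the whole polygonal path.

Put $\kappa=\theta\tilde\delta_s$. A terminating run must pass through the range $1\ge\kappa\ge\frac12$, and we restrict attention to that part of the path. There $\theta>1/18$, so

$$x^Ts\le G:=45\cdot18^{1/\sqrt\gamma}\,n^{3/2}.$$

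*Location of the path.* On the path, $Ax=\lambda b$ with $\lambda=1+\theta\tilde\delta_x\ge1$, and $A^Ty+s=c+\kappa e$. Hence $x/\lambda=e+Bt$ is feasible. For every feasible $x^*$,

$$(c+\kappa e)^T(x/\lambda-x^*)=s^T(x/\lambda-x^*)\le G. \tag{4.1}$$

Define

$$\Pi(t)=\sum_{i=1}^N4^{-i}\big((1+t_i)^2-4t_{i-1}^2\big)=h(t)-t_0^2+\frac{t_N^2}R+\frac{1-1/R}3. \tag{4.2}$$

Each summand is nonnegative at a feasible point. With $a=1-\kappa/2\in[\frac12,\frac34]$, we compute

$$(c+\kappa e)^TBt=2R\big(h(t)-2at_0\big)+\kappa\Big(2\sum_{i=1}^Nt_i-t_N\Big).$$

By (4.2), this equals $2R\big(\Pi(t)+(t_0-a)^2\big)$, plus a term independent of $t$, plus an error of absolute value at most $n$ on the feasible set.

Let $t_0^*=a$ and $t_i^*=2|t_{i-1}^*|-1$. Then $\Pi(t^*)=0$, and (4.2) gives $|h(t^*)|\le a$. So $x^*=e+Bt^*$ is feasible, and (4.1) yields

$$\Pi(t)+(t_0-a)^2\le\beta^2,\qquad\text{where }\ \beta=\sqrt{\frac{G+2n}{2R}}. \tag{4.3}$$

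*Counting segments.* Along one segment $\lambda$ is affine and positive, so $t$ also traces a segment. Let its endpoints be $t'$ and $t''$. By (4.2) and (4.3),

$$\beta^2\ge\Pi\Big(\frac{t'+t''}2\Big)\ge\frac{\Pi(t')+\Pi(t'')}2+\frac{(t_0'-t_0'')^2}4-\frac1R .$$

Since $\Pi\ge0$ and $1/R\le\beta^2$, we get $|t_0'-t_0''|\le3\beta$.

As $a$ moves from $\frac12$ to $\frac34$, (4.3) forces $t_0$ to change by at least $\frac14-2\beta$. This takes at least $1/(12\beta)-1$ segments, and $\beta=O(n^{3/4}2^{-n/2})$. ∎

## 4.3 Replacing the Initial Point

We now keep the corrector and drop (A2). For a large integer $R$, consider the strictly feasible LP

$$\min\{x_1+x_2+3x_3:\ x_1+x_3=2+R,\ \ x_2+x_3=2,\ \ x\ge0\}. \tag{4.4}$$

Here $\hat x_2=(2-R)/3<0$ and $\hat s\ne0$, so Mehrotra's point is defined. From that point, *cenMPC* takes a number of steps polynomial in $\log(R/\varepsilon)$.

**Theorem 4.2:** *From $x^0=e$, $y^0=0$, $s^0=c$, cenMPC takes $\Omega(R)$ Mehrotra steps on (4.4).*

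*Proof.* Every iterate satisfies

$$x_1+x_3=2+(1-\theta)R,\qquad x_2+x_3=2,\qquad s_3=s_1+s_2+1 .$$

Consider a Mehrotra step that starts with $1-\theta\le1/R$ and $\mu\ge1$. We show that $\alpha=O(R^{-2})$ and $\mu^+\ge\mu$ when $R$ is large. Since $\mu_0=5/3$, induction then shows that $\Omega(R)$ such steps occur before $1-\theta$ exceeds $1/R$.

We have $x_j\le3$ and $\gamma\mu\le x_js_j\le3\mu$. If $x_3\ge1$, then $s_3\le3\mu$. Otherwise $x_1,x_2\ge1$, and $s_3\le6\mu+1\le7\mu$. Since $s_3$ is the largest slack, $x_j=\Theta(1)$ and $s_j=\Theta(\mu)$ for every $j$.

Let $f_j=\Delta s_j^a/s_j=-1-\Delta x_j^a/x_j$ and $F=\max_j|f_j|$. The predictor equations give

$$\Delta x_1^a-\Delta x_2^a=\theta R,\qquad x_2f_2+x_3f_3=-2,\qquad s_1f_1+s_2f_2=s_3f_3 .$$

The first equation implies $F=\Omega(R)$. Since $g=-v(f+e/2)$, the step is inflating, and $\mu^+\ge\mu$ by Lemma 3.3.

The second equation implies $|f_3|\le1+|f_2-f_3|$. Hence $F\le1+2\max(|f_1-f_3|,|f_2-f_3|)$. The third equation then gives

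$$V:=s_1f_1^2+s_2f_2^2-s_3f_3^2=s_1(f_1-f_3)^2+s_2(f_2-f_3)^2+f_3^2=\Omega(\mu F^2).$$

The corrector satisfies $\Delta x^{cc}=k(1,1,-1)^T$ for some $k$, and $\Delta s_3^{cc}=\Delta s_1^{cc}+\Delta s_2^{cc}$. Its remaining equations are

$$\frac{s_j}{x_j}\Delta x_j^{cc}+\Delta s_j^{cc}=\frac{\sigma\mu}{x_j}+s_jf_j(1+f_j),\qquad j=1,2,3 .$$

Adding the first two and subtracting the third gives $k\sum_js_j/x_j=V+O(\mu)$. Thus $k=\Omega(F^2)$, and $-\Delta x_3=k-\Delta x_3^a=\Omega(F^2)$. Positivity of $x_3^+$ forces $\alpha=O(F^{-2})=O(R^{-2})$. ∎

## 4.4 Summary

In the first example, $\mu$ cannot grow fast enough because the second-order term is absent. In the second, $\mu$ grows, but the growth does not shorten the predictor because (2.2) fails. These are the two parts of the mechanism supplied by Lemmas 3.3 and 3.5.

# Chapter 5. Conclusions and Further Study

Mehrotra's initial point and Mehrotra's corrector were introduced as separate heuristics. With a common step length and recentering, we have shown that together they give a polynomial iteration bound on strictly feasible LPs, and on all solvable LPs if small residuals are frozen. In the same framework, either one without the other can require exponentially many steps. The analysis also shows that an increase of $\mu$ in the early iterations can be useful progress.

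Several questions remain. We do not claim that the exponents in Theorem 3.1 are sharp. Our proof does not cover separate primal and dual step lengths, and it gives no unconditional bound without recentering. It also uses the full Newton system. In the column generation method *redMPC* of [11], the primal residual is no longer a multiple of its initial value, so Lemma 3.5 does not apply. It would be interesting to find an update of the omitted variables that preserves a bound like (3.5).
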